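# Maximum-Entropy Hashing with Generalized Nyström Residuals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data-dependent hashing asks for balanced and uncorrelated bits in order to obtain codes with as much information as possible. We determine how much information can be guaranteed. For $k$ hyperplane bits in $\mathbb R^m$, the answer is $\min\{k,\log km\}$ up to an additive constant. It is attained without optimization, by taking each bit to be the sign of a generalized Nyström residual computed from a uniformly sampled submatrix. For every data density, two random points then collide with probability at most $2^{-k}+(2+O(1/k))/(km)$. The constant 2 is optimal among all schemes that draw hyperplanes independently from one distribution. Beating this guarantee by more than a constant number of bits is NP-hard under randomized reductions: data admitting $k-o(1)$ bits cannot be distinguished from data admitting at most $\log km+3$. As a consequence of the collision bound, the dimension needed to cut every density into $2^k$ approximately equal parts by $k$ hyperplanes is $\Theta(2^k/k)$. This is the order conjectured by Ramos for exact equipartitions, for which topological methods give $O(2^k)$.**

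***Keywords*—entropy; generalized Nyström approximation; hardness of approximation; hashing; hyperplane equipartition; uniform sampling**

## I. Introduction

Most hashing methods for similarity search encode a point by recording on which side of each of $k$ hyperplanes it lies. The hyperplanes may be random [1] or learned from data [2], [3]. One purpose of learning is to spread the data over the available codes, since a query must examine the points that share its bucket. Following spectral hashing [4], this is expressed by two conditions: each bit should be balanced, and different bits should be uncorrelated. The conditions are then relaxed to principal component analysis (PCA) [2], which may be followed by iterative quantization (ITQ) [3].

Yun, Kim and Choi [5] made this pipeline scalable. They replace PCA by a generalized Nyström approximation from uniformly sampled rows and columns, and they bound its low-rank approximation error. As they explain, the two conditions are meant to maximize the information in the bits. Their bound, however, concerns the last step in a chain of relaxations and does not control that information. This leaves three questions. How much information can hyperplane bits be guaranteed to carry? Does uniform sampling attain it? Can a more expensive algorithm do better when the data allow it?

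We answer all three up to a constant number of bits. The method uses the sampled submatrix of [5], but quantizes the *residual* of the approximation. The sign of this residual is the sign of a determinant, so it is antisymmetric in the query and the sampled columns. This antisymmetry takes the place of assumptions on coherence, spectrum or moments.

The contribution is threefold.

1. With $r\times r$ submatrices, the code of any $n$ points in general position has expected entropy at least $\min\{k,\log kr,\log n\}-\log 12$. This is optimal in the worst case up to the additive constant, and the underlying collision bound has the optimal leading constant for independently drawn bits (Theorems 1 and 2).
2. The approximate Grünbaum–Hadwiger–Ramos problem is settled up to a factor depending only on the accuracy (Corollary 1).
3. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can guarantee more than $\log km+3$ bits, even on data that admit an almost perfect code (Theorem 4).

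## II. Generalized Nyström Residual

### A. Notation

Logarithms are to base 2, and $t_+=\max\{t,0\}$. A *$k$-bit code* is a map $h=(h_1,\dots,h_k)$ with $h_j(x)=\operatorname{sgn}(u_j^\top x+b_j)\in\{\pm1\}$ for $x\in\mathbb R^m$. It is *$r$-sparse* if every $u_j$ has at most $r$ nonzero entries. The case $r=m$ is unrestricted.

Given $1\le r\le m$, a data distribution $\mu$ is *admissible* in either of two cases.

- **(D)** $\mu$ has a density on $\mathbb R^m$. We then put $n=\infty$.
- **(F)** $\mu$ is uniform on the $n>r$ columns of $X\in\mathbb R^{m\times n}$, and these are in general position: restricted to any $r$ rows, any $r+1$ columns are affinely independent.

Some such condition is necessary, since otherwise the dimension could be inflated by zero features.

For independent $x,y\sim\mu$, let $H(h)$ be the Shannon entropy of $h(x)$, and let
$$P(h)=\Pr[h(x)=h(y)].$$
Thus $P(h)$ is the expected fraction of the data in the bucket of a random point. By Jensen's inequality, $H(h)\ge-\log P(h)$.

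### B. Residual of the Constant Feature

Choose a set $I$ of $r$ rows and a tuple $Z=(z_1,\dots,z_r)$ of columns. Let $W\in\mathbb R^{r\times r}$ be their intersection, and let $x_I$ be the restriction of $x$ to $I$. Append a row of ones to the data matrix. The generalized Nyström, or pseudoskeleton, approximation [5], [6] predicts this extra entry of a column $x$ as $\mathbf 1^\top W^{-1}x_I$. By the Schur complement formula, its residual is
$$e(x)=1-\mathbf 1^\top W^{-1}x_I=\frac{1}{\det W}\det\begin{bmatrix}W&x_I\\ \mathbf 1^\top&1\end{bmatrix}.\tag{1}$$
The zero set of $e$ is a hyperplane through the sampled columns. If $W$ is singular, we define $e$ by omitting the factor $1/\det W$.

Let $\chi(x,Z)\in\{-1,0,1\}$ be the sign of the bordered determinant in (1), with the dependence on $I$ suppressed. It changes sign when any two of its $r+1$ arguments are exchanged.

### C. Previous Bounds for Hyperplane Partitions

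The condition $H(h)=k$ says that $k$ hyperplanes cut $\mu$ into $2^k$ equal parts. The Grünbaum–Hadwiger–Ramos problem asks for the least dimension in which this can be done for any $\ell$ densities simultaneously; see the survey [7]. Avis [8] and Ramos [9] used the moment curve to obtain the lower bound $\ell(2^k-1)/k$, which Ramos conjectured to be tight. The general upper bounds known to us, including [10], have order $\ell2^k$.

Repeated ham-sandwich cuts, as in [11], also give entropy bounds. The first $\log m$ hyperplanes create about $m$ equal parts, and each later hyperplane bisects $m$ parts. This gives on the order of $m(k-\log m)$ parts of comparable mass. The order is optimal for $k\ge2\log m$. At $k=\log m+\log\log m$, however, it accounts for a vanishing fraction of the $2^k$ codes. The construction is also adaptive and requires high-dimensional ham-sandwich cuts.

Hyperplanes determined by random data points have been studied before. Devroye and King [12] showed that a single hyperplane through random data points is nearly balanced in high dimension. Agarwal, Matoušek and Sharir [13] cut several sets approximately by passing a hyperplane through a random point of each, and Lemma 2 below is in the same spirit. Joly and Buisson [14] train each hash bit on a separate random sample to encourage independence. Forster's normalization [15] gives a second-moment bound comparable to Lemma 1. Second moments alone do not give the factor $1/k$ in the collision bound. To our knowledge, that bound and Theorem 4 are new.

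## III. Hashing with Nyström Residuals

### A. Balanced and Uncorrelated Bits

PCA+ITQ projects centered data onto the top $k$ principal directions. Writing $v$ for the projected point, it seeks an orthogonal $Q$ minimizing $\mathbb E\|\operatorname{sgn}(Q^\top v)-Q^\top v\|^2$. Even an exact solution that meets both conditions can have little information.

**Proposition 1.** *Let $k\le m$ be a power of two. There is a density on $\mathbb R^m$ for which every global optimum of PCA+ITQ has exactly balanced and uncorrelated bits, but $H(h)=\log 2k$.*

*Proof:* Take $x=(w,0)+\eta\zeta$. Here $w$ is uniform on the $2k$ signed columns of a Hadamard matrix, $\zeta$ is uniform on $[-1,1]^m$, and $0<\eta<1/(8k^{3/2})$. PCA selects the first $k$ coordinates, and $Q=I$ has loss at most $k\eta^2$.

For an optimal $Q$, each of the $2k$ clusters therefore has mean loss at most $2k^2\eta^2$. A projected cluster has diameter $2\eta\sqrt k$, so after rotation it lies within $4k\eta<1$ of a single vertex $y_w\in\{\pm1\}^k$. This vertex is its code. Moreover,
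$$|y_w^\top y_{w'}-w^\top w'|\le8k^{3/2}\eta<1.$$
Both inner products are integers, so they are equal. The codes are thus the signed columns of a Hadamard matrix, which proves the claim. ∎

### B. Residual Hashing with Uniform Sampling

**Algorithm 1** Hashing with generalized Nyström residuals

```
Input:  data distribution μ, code length k, submatrix size r.
Output: a k-bit code h.
for j = 1,...,k, independently, do
    Sample a set I of r rows uniformly at random.
    Sample r columns from μ (without replacement in case (F)).
    Form their intersection W and the residual e of (1).
    Set h_j(x) = sgn e(x), with an independent fair coin
        for each point x at which e(x) = 0.
end for
```

In case (D), ties have probability zero. In case (F), only the $r$ sampled points tie. They are affinely independent, so a small tilt of the hyperplane realizes any outcome of their coins. The output is therefore an $r$-sparse code on the data.

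Training reads $kr^2$ entries and takes $O(kr^3)$ arithmetic operations. Encoding a point takes $O(kr)$.

Row sampling may be replaced by any fixed linear map to $\mathbb R^r$ under which the data remain admissible, such as the approximate principal projection of [5]. For $r=m$, the resulting partition commutes with invertible affine maps. On Gaussian data its normals are therefore uniformly random in whitened coordinates, although no covariance is estimated.

## IV. Collision Bound for Uniform Sampling

### A. Main Theorem

Put $\alpha_k=\min\{10,\ 2+112/k\}$.

**Theorem 1.** *For all $k\ge1$, all $1\le r\le m$ and every admissible $\mu$, the output of Algorithm 1 has the following properties.*

*(a) The collision probability satisfies*
$$\mathbb E\,P(h)\le2^{-k}+\frac{\alpha_k}{kr}+\frac1n.\tag{2}$$
*In particular, $\mathbb E\,H(h)\ge\min\{k,\log kr,\log n\}-\log12$.*

*(b) For every fixed query $x\in\mathbb R^m$ and independent $y\sim\mu$,*
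$$\Pr[h(y)=h(x),\ y\ne x]\le2^{-k}\Big(1+\frac{k}{\sqrt r}\Big)+\frac{\alpha_k}{kr}.$$

*(c) For $i\ne j$, both $\mathbb E(\mathbb E_\mu h_i)^2$ and $\mathbb E(\mathbb E_\mu h_ih_j)^2$ are at most $1/r+1/n$.*

On the density of Proposition 1, with $r=m$ and $2^k\ge km$, the expected bucket mass is thus smaller than that of PCA+ITQ by a factor $\Omega(m)$.

For the proof, define
$$K(x,y)=\mathbb E_{I,Z}\,\chi(x,Z)\chi(y,Z).$$
Distinct points $x,y$ agree on each bit independently with probability $(1+K(x,y))/2$. We bound the distribution of $K$ in two ranges. A second-moment bound shows that $K$ is small for most pairs, and a bound on small sets shows that it is very rarely close to 1.

*1) Second moment:* The following is the Pauli bound for the one-particle density matrix of an antisymmetric function [16], applied to $\chi$. We include the proof.

**Lemma 1.** *We have $\mathbb E_{x,y}K(x,y)\le1/r$, and $\mathbb E_yK(x,y)^2\le1/r$ for every $x$.*

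*Proof:* Fix $I$ and a unit vector $f\in L^2(\mu)$. Regard $\chi$ as an element of $L^2(\mu^{r+1})$. For $0\le i\le r$, let $\Pi_i$ be the orthogonal projection onto $f$ in argument $i$, acting as the identity in the other arguments.

For $i\ne j$, antisymmetry gives $\Pi_i\Pi_j\chi=0$. The vectors $\Pi_i\chi$ are therefore orthogonal, and
$$\sum_i\|\Pi_i\chi\|^2=\Big\langle\chi,\sum_i\Pi_i\chi\Big\rangle\le\|\chi\|\Big(\sum_i\|\Pi_i\chi\|^2\Big)^{1/2}.$$
They also have equal norms, so $\|\Pi_0\chi\|^2\le\|\chi\|^2/(r+1)$.

Let $\rho$ be the probability that $r$ independent samples are distinct. The law of $Z$ is $\mu^r$ conditioned on this event. Since $\chi$ vanishes on repeated arguments, we have $\|\chi\|^2\le\rho$ and
$$\mathbb E_Z\big(\mathbb E_yf(y)\chi(y,Z)\big)^2=\frac{\|\Pi_0\chi\|^2}{\rho}\le\frac1{r+1}.\tag{3}$$

Average (3) over $I$. Taking $f=1$ gives the first claim. By Cauchy–Schwarz and $|\chi|\le1$, we also get $|\mathbb E_yf(y)K(x,y)|\le r^{-1/2}$ for every unit $f$. This is the second claim. ∎

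*2) Small sets:* Lemma 1 does not prevent a cluster of mass below $1/r$ from always staying in one bucket. The next lemma does.

**Lemma 2.** *For every $x$ and every set $A$ of mass $a$,*
$$\int_AK(x,y)\,d\mu(y)\le\frac a2\Big(1+\frac1{1+ra}\Big).$$

*Proof:* First, let $\nu$ be a probability measure and let $\tau(y,z)=-\tau(z,y)$ satisfy $|\tau|\le1$. Then
$$\mathbb E_{z\sim\nu}\big|\mathbb E_{y\sim\nu}\tau(y,z)\big|\le\tfrac12.\tag{4}$$
To see this, let $S=\{z:\mathbb E_y\tau(y,z)\ge0\}$. The left side is the integral of $\tau(y,z)(\mathbf 1_S(z)-\mathbf 1_{S^c}(z))$. The contributions of $S\times S$ and $S^c\times S^c$ vanish by antisymmetry. The remaining pairs have mass $2\nu(S)\nu(S^c)\le1/2$.

The integral in the lemma is at most
$$\mathbb E_{I,Z}\Big|\int_A\chi(y,Z)\,d\mu(y)\Big|.$$
If no sampled column lies in $A$, the absolute value is at most $a$. This event has probability $p\le(1-a)^r\le1/(1+ra)$.

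Otherwise, condition on $I$, on the first index $i$ with $z_i\in A$, and on all the other sampled columns. Let $A'$ be $A$ with those other columns removed, and let $\nu$ be $\mu$ conditioned on $A'$. Then $z_i\sim\nu$, and $\chi(y,Z)=0$ for $y\in A\setminus A'$. As a function of $(y,z_i)$, $\chi$ is antisymmetric. By (4), the conditional expectation of the absolute value is at most $\mu(A')/2\le a/2$.

The total is at most $pa+(1-p)a/2=a(1+p)/2$. ∎

*3) Higher moments:*

**Lemma 3.** *For every $x$ and every integer $j\ge4$,*
$$\mathbb E_yK(x,y)_+^j\le\frac{j}{r(j-2)(j-3)}.$$

*Proof:* Let $G(t)=\mathbb E_y(K(x,y)-t)_+$. We claim that
$$G(t)\le\frac{(1-t)^2}{2rt^2}\qquad(0<t\le1).\tag{5}$$

For $t\le1/2$, use $(K-t)_+\le K^2/(4t)$ and Lemma 1. They give $G(t)\le1/(4rt)$, which implies (5) because $t\le2(1-t)^2$.

For $t\ge1/2$, apply Lemma 2 to $A=\{y:K(x,y)>t\}$. With $\lambda=1+r\mu(A)$ and $w=2t-1$, it gives
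$$2rG(t)\le1+w-\frac1\lambda-w\lambda\le(1-\sqrt w)^2.$$
Since $1-\sqrt w=(1-w)/(1+\sqrt w)\le(1-w)/(1+w)=(1-t)/t$, we again obtain (5).

Finally,
$$\mathbb E_yK_+^j=\int_0^1j(j-1)t^{j-2}G(t)\,dt\le\frac{j(j-1)}{2r}\int_0^1t^{j-4}(1-t)^2dt,$$
and the last integral equals $2/((j-1)(j-2)(j-3))$. ∎

*Proof of Theorem 1:* For $t\in[-1,1]$,
$$(1+t)^k\le1+kt+\binom k2t^2+\sum_{j=3}^k\binom kjt_+^j.$$
This is an identity for $t\ge0$ and follows from Taylor's theorem for $t<0$.

Put $\beta_j=1$ for $j\le4$ and $\beta_j=j/((j-2)(j-3))$ for $j\ge5$. Lemmas 1 and 3, with $|K|\le1$, give
$$\mathbb E_y\Big(\frac{1+K(x,y)}2\Big)^k\le2^{-k}\Big(1+k\,\mathbb E_yK(x,y)+\frac1r\sum_{j=2}^k\binom kj\beta_j\Big).\tag{6}$$

The coefficients satisfy
$$\beta_j\le\frac1{j+1}+\frac{28}{(j+1)(j+2)}\qquad\text{and}\qquad\beta_j\le\frac5{j+1}.$$
Both inequalities are immediate for $j\le4$. For $j\ge5$, the first is equivalent to $(j-5)(11j-18)\ge0$ and implies the second. The binomial theorem gives
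$$2^{-k}\sum_j\frac{\binom kj}{j+1}\le\frac2{k+1},\qquad2^{-k}\sum_j\frac{\binom kj}{(j+1)(j+2)}\le\frac4{(k+1)(k+2)}.$$
Hence $2^{-k}\sum_{j\ge1}\binom kj\beta_j\le\alpha_k/k$.

Part (b) now follows from (6) and $\mathbb E_yK(x,y)\le r^{-1/2}$.

For (2), average (6) over $x$, use $\mathbb E_{x,y}K\le\beta_1/r$, and add $\Pr[x=y]=1/n$. The entropy bound follows from $\mathbb EH\ge-\log\mathbb EP$ and $\alpha_k\le10$.

For (c), note that $K(x,x)\ge0$. The two quantities are therefore at most $\mathbb E_{x,y}K+1/n$ and $\mathbb E_{x,y}K^2+1/n$, and Lemma 1 applies. ∎

### B. Matching Lower Bounds

Write $\xi_i=(i,i^2,\dots,i^m)$ for the integer points of the moment curve. Part (a) below is the argument of Avis [8].

**Theorem 2.** *For $n>r$, the uniform distribution on $\xi_1,\dots,\xi_n$ is admissible and has the following properties.*

*(a) Every $r$-sparse $k$-bit code satisfies $H(h)\le\min\{k,\log(kr+1),\log n\}$.*

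*(b) If the bits are drawn independently from any one distribution on $r$-sparse hyperplanes, which may depend on the data, then*
$$\mathbb E\,P(h)\ge\frac2{(k+1)(r+1)}.$$

*Proof:* On the moment curve, a nonzero $r$-sparse affine function is a polynomial with at most $r+1$ terms. By Descartes' rule, it has at most $r$ positive roots, counted with multiplicity. This proves general position. It also shows that each bit changes at most $r$ times along $\xi_1,\dots,\xi_n$. A code thus takes at most $kr+1$ values, which gives (a).

For (b), a bit separates at most $rt$ of the $n-t$ pairs $(\xi_i,\xi_{i+t})$. By Jensen's inequality, the expected number of these pairs that collide on all $k$ bits is at least
$$(n-t)\Big(1-\frac{rt}{n-t}\Big)_+^k\ge n\,\phi(t/n),\qquad\phi(v)=(1-(r+1)v)_+^k.$$
The trapezoid rule overestimates the integral of the convex function $\phi$, so
$$\mathbb EP(h)\ge\frac1n+\frac2n\sum_{t\ge1}\phi(t/n)\ge2\int_0^\infty\phi=\frac2{(k+1)(r+1)}.\qquad∎$$

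The limit $\alpha_k\to2$ in (2) is therefore optimal. In particular, no non-uniform sampling rule improves it while keeping the bits independent and identically distributed.

### C. Approximate Equipartitions

For $0<\epsilon<1$, let $\Delta_\epsilon(\ell,k)$ be the least $m$ with the following property. Any $\ell$ densities on $\mathbb R^m$ admit a common $k$-bit code whose total variation distance from uniform on $\{\pm1\}^k$, averaged over the densities, is at most $\epsilon$.

**Corollary 1.** *For all $\ell,k\ge1$,*
$$\frac{\ell\big((1-\epsilon)2^k-1\big)}k\le\Delta_\epsilon(\ell,k)\le\ell\Big\lceil\frac{\alpha_k2^k}{4\epsilon^2k}\Big\rceil.$$

*Proof:* Let $r$ be the ceiling on the right and let $m=\ell r$. Pass each hyperplane through $r$ fresh samples from every density. Fix one density and condition on the samples from the others. The determinant sign is antisymmetric in the query and the remaining $r$ samples. The proof of Theorem 1 therefore applies, with the other samples in the role of $I$, and gives (2) for each density.

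By Cauchy–Schwarz, the distance from uniform is at most $\frac12\sqrt{2^kP(h)-1}$. Its expectation is at most $\frac12\sqrt{\alpha_k2^k/(kr)}\le\epsilon$. Some code thus has average distance at most $\epsilon$.

For the lower bound, divide $\xi_1,\dots,\xi_{\ell N}$ into $\ell$ consecutive groups of size $N$. Replace the points by equal balls so small that no hyperplane meets more than $m$ of them. Give each group its uniform density.

Any $k$ hyperplanes meet at most $km$ balls. The remaining balls have the codes of their centers, so their numbers of distinct codes, summed over the groups, total at most $km+\ell$. The average distance from uniform is therefore at least
$$1-\frac{km}{\ell N}-\frac{km/\ell+1}{2^k}.$$
Letting $N\to\infty$ completes the proof. ∎

For $\ell=1$, the number of $\epsilon$-nearly independent fair bits that hyperplanes can extract from every density on $\mathbb R^m$ is thus $\log m+\log\log m\pm O_\epsilon(1)$.

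## V. Hardness of Improving on Uniform Sampling

Theorem 2 concerns data on which no better code exists. We now show that the same barrier holds for efficient algorithms when a much better code does exist.

### A. Label Cover and Small Perturbations

A Label Cover instance consists of a bipartite graph $(V,V',E)$, label sets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(v,w)$ if $\pi_e$ sends the label of $v$ to that of $w$. The *value* is the largest fraction of edges that one labeling satisfies. The size $s$ bounds the numbers of vertices, edges and labels.

**Theorem 3** (Dinur and Steurer [17], building on [18]). *For every constant $\gamma>0$, it is NP-hard to distinguish instances of value 1 from instances of value at most $(\log s)^{-\gamma}$.*

We take $\gamma=4$. By duplicating labels, we may assume $|\Sigma|=s$.

We also use a standard perturbation. Given rational points $y_1,\dots,y_N\in\mathbb R^m$ and a rational $\rho>0$, one can compute in polynomial time an $\eta>0$ such that the points $y_i+\eta\xi_i$ are in general position (for $r=m$) and $\|\eta\xi_i\|_1\le\rho$. Indeed, the affine determinant of any $m+1$ of these points is a polynomial in $\eta$ whose leading coefficient is a nonzero Vandermonde determinant. Its coefficients have polynomial bit length, so it has no root in $(0,2^{-L})$ for a polynomially bounded $L$.

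### B. Hardness Theorem

**Theorem 4.** *Fix $c>1$. Given $n$ rational points in general position in $\mathbb R^m$ and a length $k$ with $c\log m\le k\le\log n$, it is NP-hard under randomized polynomial-time reductions to distinguish the following cases.*

- *(Yes) Some $k$-bit code has $H(h)\ge k-o(1)$, as $m\to\infty$.*
- *(No) Every $k$-bit code has $H(h)\le\log km+3$.*

We construct $3km$ small clusters with $2^k$ points each. In the Yes case, $k$ hyperplanes separate all points within almost every cluster. In the No case, every hyperplane splits only $O(m)$ clusters. The passage from labelings to sparse solutions of linear equations follows [19], and amplification by combining equations follows [20].

*1) Linear forms:* Let $u\in\mathbb R^d$ have coordinates $u_0$, $u_{v,a}$ for $(v,a)\in V\times\Sigma$, and $u_{w,a'}$ for $(w,a')\in V'\times\Sigma'$. Then $s\le d\le3s^2$. The *hard forms* are
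$$u_0-\sum_{a'}u_{w,a'}\quad(w\in V'),$$
$$u_{w,a'}-\sum_{a:\,\pi_e(a)=a'}u_{v,a}\quad(e=(v,w)\in E,\ a'\in\Sigma').$$
A *random soft form* is $u_{v,a}$, where $v$ is the left endpoint of a random edge and $a$ is uniform in $\Sigma$.

**Lemma 4.** *If the value is 1, there is $u^*\in\{0,1\}^d$ with $u^*_0=1$ at which all hard forms vanish and a random soft form is nonzero with probability $1/s$. If the value is at most $\log^{-4}s$, then at every $u$ with $u_0\ne0$ where all hard forms vanish, a random soft form is nonzero with probability at least $(\log^4s)/s$.*

*Proof:* For the first statement, take the indicator vector of a satisfying labeling.

For the second, give each $w$ a label $a'$ with $u_{w,a'}\ne0$, which exists because $u_0\ne0$. Let $L_v=\{a:u_{v,a}\ne0\}$. For every edge $(v,w)$, some element of $L_v$ maps to the label of $w$. Labeling each $v$ uniformly from $L_v$ therefore satisfies an expected fraction at least $\mathbb E(1/|L_v|)\ge1/\mathbb E|L_v|$ of the edges. Hence $\mathbb E|L_v|\ge\log^4s$. ∎

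*2) Cluster centers:* Set
$$k=\lceil3c\log s\rceil,\qquad m=dk,\qquad N=3km,\qquad T=\lceil s/\log^2s\rceil.$$
For large $s$, we have $m\le s^3$ and so $k\ge c\log m$. Identify $\mathbb R^m$ with the $d\times k$ matrices. Write $U_0$ for the row of $U$ indexed by the coordinate $u_0$, and $\|\cdot\|_1$ for the entrywise norm.

Independently for $i=1,\dots,N$, form a list consisting of all hard forms and $T$ independent soft forms. Regard each form $f$ in the list as a vector in $\mathbb Z^d$, and put
$$p_i=\sum_ff\,g_f^\top,$$
where the $g_f$ are independent and uniform on $\{1,\dots,2^s\}^k$.

Let $D=2m+1$. For $\theta=(U,U',b)\in\mathbb R^D$, define
$$F_i(\theta)=\langle U,p_i\rangle+\langle U',\xi_i\rangle+b.$$
The extra variables $U'$ will absorb the perturbation that puts the centers in general position.

**Lemma 5.** *Suppose the value is at most $\log^{-4}s$. With probability $1-o(1)$, the following holds for every $J\subseteq\{1,\dots,N\}$ of size $2D$: every common zero of the forms $F_i$, $i\in J$, has $U_0=0$.*

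*Proof:* Fix $\theta$ with $U_0\ne0$, and choose a column $u$ of $U$ with $u_0\ne0$. By Lemma 4, the probability that all forms in the $i$-th list vanish at $u$ is at most $\exp(-\log^2s)$. If one of them does not vanish, then $F_i(\theta)$ is a nonconstant affine function of an entry of some $g_f$. Hence
$$\Pr[F_i(\theta)=0]\le\delta:=\exp(-\log^2s)+2^{-s}.$$

Suppose the conclusion fails for $J$. Some $J_0\subset J$ of size $D$ indexes forms with the same span as those in $J$. Choose a common zero $\theta_{J_0}$ with $U_0\ne0$ by a fixed rule that depends only on the forms in $J_0$. It must also be a zero of the $D$ forms in $J\setminus J_0$.

For fixed $J_0$ and $J$, those $D$ forms are independent of each other and of $\theta_{J_0}$. A union bound gives failure probability at most $N^{2D}\delta^D$. This is $o(1)$ because $N$ is polynomial in $s$. ∎

*3) Data points:* On the event of Lemma 5, each entry of $U_0$ is a linear combination of the forms $F_i$, $i\in J$. These forms have integer coefficients of polynomial bit length. Cramer's rule therefore gives a number $\Gamma=2^{\operatorname{poly}(s)}$ such that
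$$\|U_0\|_1\le\Gamma\max_{i\in J}|F_i(\theta)|\qquad\text{for all }\theta\text{ and all }|J|=2D.\tag{7}$$
We can compute $\Gamma$ from the dimensions and bit lengths alone, so the construction does not depend on which case holds. Put $\eta_0=1/(4\Gamma)$.

Perturb the centers to $q_i=p_i+\eta_1\xi_i$, in general position and with $\|\eta_1\xi_i\|_1\le\eta_0/4$. General position and Cramer's rule give a computable $\Gamma'=2^{\operatorname{poly}(s)}$ such that
$$\|U\|_1\le\Gamma'\max_{i\in J}|\langle U,q_i\rangle+b|\qquad\text{for all }U,b\text{ and all }|J|=2D.\tag{8}$$
Put $\eta_2=\min\{1/(4\Gamma'),\ \eta_0/(4m)\}$.

For $i\le N$ and $\sigma\in\{\pm1\}^k$, define the data point
$$x_{i,\sigma}=q_i+\eta_0\,e_0\sigma^\top+\zeta_{i,\sigma}.$$
Here $e_0\in\mathbb R^d$ is the unit vector of the coordinate $u_0$. The terms $\zeta_{i,\sigma}$ are a final perturbation, with $\|\zeta_{i,\sigma}\|_\infty\le\eta_2$, that puts all the points in general position. There are $n=N2^k=\operatorname{poly}(s)$ points, each of polynomial bit length.

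*Proof of Theorem 4:* Suppose first that the value is 1. Call $i$ *good* if every form in its list vanishes at $u^*$. An index is bad with probability at most $T/s\le2/\log^2s$. By Markov's inequality, with probability $1-o(1)$ the fraction of bad indices is at most $\log^{-3/2}s$.

Let $U^{(j)}$ have $u^*$ as its $j$-th column and zeros elsewhere, and set $h_j(x)=\operatorname{sgn}\langle U^{(j)},x\rangle$. For good $i$, we have $\langle U^{(j)},p_i\rangle=0$, and so
$$\big|\langle U^{(j)},x_{i,\sigma}\rangle-\eta_0\sigma_j\big|\le\|\eta_1\xi_i\|_1+m\eta_2\le\eta_0/2.$$
Thus $h(x_{i,\sigma})=\sigma$. Conditioning on the cluster cannot increase entropy, so
$$H(h)\ge k(1-\log^{-3/2}s)=k-o(1).$$

Suppose now that the value is at most $\log^{-4}s$ and that the event of Lemma 5 holds. If the bit defined by $(U,b)$ is nonconstant on cluster $i$, then
$$|\langle U,q_i\rangle+b|\le\eta_0\|U_0\|_1+\eta_2\|U\|_1.$$
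Assume that this bit is nonconstant on all clusters in a set $J$ of size $2D$, and let $M$ be the maximum of the left side over $J$. For $\theta=(U,\eta_1U,b)$, we have $F_i(\theta)=\langle U,q_i\rangle+b$. Inequalities (7) and (8) then give
$$M\le(\eta_0\Gamma+\eta_2\Gamma')M\le M/2.$$
So $M=0$, and $U=0$ by (8). The bit is then constant, a contradiction.

Every bit therefore splits at most $2D-1=4m+1$ clusters, and its entropy given the cluster is at most $(4m+1)/N$. For every $k$-bit code and $m\ge5$,
$$H(h)\le\log N+\frac{k(4m+1)}N=\log km+\log3+\frac{4m+1}{3m}\le\log km+3.\qquad∎$$

The entropy of a given code on a finite data set can be evaluated efficiently. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can therefore find more than $\log km+3$ bits on all Yes instances. On these instances, Algorithm 1 with $r=m$ finds at least $\log km-\log12$ bits in expectation. The two bounds differ by less than 7 bits, while the optimum is at least $c\log m-o(1)$ for an arbitrary constant $c$.

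## VI. Conclusions

We showed that the signs of generalized Nyström residuals, computed from uniformly sampled submatrices, carry $\min\{k,\log kr,\log n\}-O(1)$ bits on all data in general position. No $r$-sparse code has a better worst-case guarantee, beyond the additive constant. For unrestricted hyperplanes, improving on it by more than a constant is NP-hard even when an almost perfect code exists. The same analysis shows that approximate equipartitions exist in dimension of the order conjectured by Ramos.

The results concern the information and bucket sizes of a code. They do not bound retrieval precision for a given similarity measure, and we report no experiments. It also remains to be determined whether dimension $O(2^k/k)$ suffices for *exact* equipartition.

## References

[1] M. Charikar, "Similarity estimation techniques from rounding algorithms," in *Proc. STOC*, 2002.

[2] J. Wang, S. Kumar, and S. F. Chang, "Sequential projection learning for hashing with compact codes," in *Proc. ICML*, 2010.

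[3] Y. Gong and S. Lazebnik, "Iterative quantization: A procrustean approach to learning binary codes," in *Proc. CVPR*, 2011.

[4] Y. Weiss, A. Torralba, and R. Fergus, "Spectral hashing," in *Advances in Neural Information Processing Systems*, 2008.

[5] J.-M. Yun, S. Kim, and S. Choi, "Hashing with generalized Nyström approximation," in *Proc. ICDM*, 2012.

[6] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, "A theory of pseudoskeleton approximations," *Linear Algebra and Its Applications*, vol. 261, 1997.

[7] P. V. M. Blagojević, F. Frick, A. Haase, and G. M. Ziegler, "Topology of the Grünbaum–Hadwiger–Ramos hyperplane mass partition problem," *Transactions of the AMS*, vol. 370, 2018.

[8] D. Avis, "Non-partitionable point sets," *Information Processing Letters*, vol. 19, 1984.

[9] E. A. Ramos, "Equipartition of mass distributions by hyperplanes," *Discrete & Computational Geometry*, vol. 15, 1996.

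[10] P. Mani-Levitska, S. Vrećica, and R. Živaljević, "Topology and combinatorics of partitions of masses by hyperplanes," *Advances in Mathematics*, vol. 207, 2006.

[11] R. P. Boland and J. Urrutia, "Separating collections of points in Euclidean spaces," *Information Processing Letters*, vol. 53, 1995.

[12] L. Devroye and J. King, "Random hyperplane search trees in high dimensions," *Journal of Computational Geometry*, vol. 6, 2015.

[13] P. K. Agarwal, J. Matoušek, and M. Sharir, "On range searching with semialgebraic sets II," *SIAM Journal on Computing*, vol. 42, 2013.

[14] A. Joly and O. Buisson, "Random maximum margin hashing," in *Proc. CVPR*, 2011.

[15] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences*, vol. 65, 2002.

[16] A. J. Coleman, "Structure of fermion density matrices," *Reviews of Modern Physics*, vol. 35, 1963.

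[17] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.

[18] D. Moshkovitz and R. Raz, "Two-query PCP with subconstant error," *Journal of the ACM*, vol. 57, 2010.

[19] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *Journal of Computer and System Sciences*, vol. 54, 1997.

[20] V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami, "On agnostic learning of parities, monomials, and halfspaces," *SIAM Journal on Computing*, vol. 39, 2009.
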